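# Merging of opinions with limited communication between the Sceptics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Sceptics, each betting against his own Forecaster, can force the forecasts to merge if each Sceptic sees both of them. This paper asks how much the Sceptics must tell each other when each sees only one. For every class of forecasts with uniformly bounded likelihood ratios we determine, to within a constant factor, which cumulative communication budgets suffice. The criterion involves the global Hellinger entropy of the class for deterministic Sceptics, and its local entropy for Sceptics sharing coins that their opponents cannot foresee. For arbitrary forecasts on a finite space with at least two points, step $n$ costs order $\log n$ bits without coins and order $\log\log n$ bits with them. If unused bits can be saved, coins reduce the average cost to a constant. On such a space, coins and one bit in each direction per step force a weighted form of merging exactly when the weight satisfies a Dini condition.

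## 1 Introduction

Dawid (1984) gave the name "Jeffreys's law" to the principle that successful forecasters must eventually agree. Its measure-theoretic forms include the results of Kakutani (1948), Blackwell and Dubins (1962), and Kabanov et al. (1977). Dawid (1985) and Vovk (1987) obtained forms valid for individual sequences.

In the game-theoretic form, due to Vovk (2009), each of two Forecasters is tested by a Sceptic who bets against him. The Sceptics have a joint strategy making one of them infinitely rich unless the Hellinger distances between the forecasts are square summable. Later work treats general loss functions (Dawid and Vovk, 2009) and forecasts of the infinite future (Vovk, 2023); see also Shafer and Vovk (2019, Sect. 10.7).

The strategies in this literature use exact knowledge of both forecasts, and some knowledge of both is indispensable. Suppose Forecaster II always gives an event probability $1/2$, Forecaster I gives it probability $1/4$ or $3/4$ at random, and Reality follows Forecaster I. A Sceptic who sees only his own Forecaster faces a fair game, yet the forecasts never merge. We ask how many bits the Sceptics must exchange to restore the law.

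Section 2 states the main criteria. Section 3 gives strategies with non-asymptotic guarantees, and Sect. 4 proves the matching lower bounds. Section 5 treats limits imposed on each step separately.

The question appears to be new, but it has several relatives. Pairs of forecasts that are separately correct were studied by Dawid et al. (1995). Aaronson (2005) and Collina et al. (2024) bound the communication needed by forecasters who revise their opinions to reach agreement, whereas here it is the testers who communicate and the forecasters are adversaries. The closest quantitative results concern quantizing one observation with a known distribution. Kartowsky and Tal (2019) determine the order of the additive loss of information. Bhatt et al. (2021) and Pensia et al. (2024) show that retaining a fixed fraction of a small divergence can require logarithmically many quantization levels, and our $\log\log n$ lower bound adapts their multiscale examples. Other borrowed tools are credited where they are used.

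## 2 Entropy as criterion of merging

Let $\Omega$ be a measurable space and $\mathcal C\subseteq\mathcal P(\Omega)$ a nonempty class of probability measures, the permitted forecasts. We write $Pf$ for $\int f\,dP$ and $\log$ for the binary logarithm. Distances and diameters in $\mathcal C$ refer to the Hellinger metric
$$h(P,Q):=\Bigl(\int(\sqrt{dP}-\sqrt{dQ})^2\Bigr)^{1/2}\le\sqrt2 .$$
The *coins* $R_1,R_2,\dots$ are independent and uniform on $[0,1]$.

**Separated testing protocol**

**Players:** Reality, Forecaster I, Sceptic I, Forecaster II, Sceptic II

**Protocol:**

$\mathcal K^{\rm I}_0:=1$, $\mathcal K^{\rm II}_0:=1$.

FOR $n=1,2,\dots$:

- Forecaster I shows $P^{\rm I}_n\in\mathcal C$ to Sceptic I, hiding it from Sceptic II.
- Forecaster II shows $P^{\rm II}_n\in\mathcal C$ to Sceptic II, hiding it from Sceptic I.
- Reality chooses $\omega_n\in\Omega$, hiding it from both Sceptics.
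- The Sceptics observe $R_n$ and hold a conversation of $\ell_n$ bits.
- Each Sceptic $i\in\{{\rm I},{\rm II}\}$ privately chooses $f^i_n:\Omega\to[0,\infty]$ with $P^i_nf^i_n=1$.
- $\mathcal K^i_n:=\mathcal K^i_{n-1}f^i_n(\omega_n)$ for both $i$.
- All moves and $R_n$ are disclosed.

END FOR

A conversation is understood as in communication complexity (Kushilevitz and Nisan, 1997). The past and $R_n$ determine a finite binary tree. Each inner node belongs to one Sceptic, whose forecast determines the next bit. Hence the possible transcripts form a prefix-free set, and the pairs of forecasts producing a given transcript form a *rectangle* $S\times S'$. A Sceptic's bet is a function of the past, $R_n$, the transcript, and his own forecast.

The Forecasters and Reality are the *opponents*. They may cooperate and randomize, but they move before $R_n$ is drawn. All strategies are measurable, and $0\cdot\infty:=0$. The Sceptics are *deterministic* if they ignore the coins.

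A joint strategy for the Sceptics *forces* an event if, against every strategy for the opponents, almost surely the event holds or one of the capitals is unbounded. (By Lemma 1 of Vovk, 2009, each Sceptic can on his own turn an unbounded capital into one tending to infinity.) Put $\delta_n:=h(P^{\rm I}_n,P^{\rm II}_n)$. *Merging* is the event $\sum_n\delta_n^2<\infty$. For fully informed Sceptics, Theorem 2 of Vovk (2009) gives
$$\ln\mathcal K^{\rm I}_N+\ln\mathcal K^{\rm II}_N\ge\sum_{n=1}^N\delta_n^2. \tag{1}$$

Throughout, $(b_n)$ is a nondecreasing sequence of positive integers. A strategy uses $O(b_n)$ bits *per step* if there is a constant $C$ such that $\ell_n\le Cb_n$ for all $n$ on all plays. It uses $O(b_n)$ bits *on average* if there is a constant $C$ such that $\sum_{n\le N}\ell_n\le C\sum_{n\le N}b_n$ for all $N$ on all plays.

Call a set *$r$-separated* if its distinct elements are at distance at least $r$. For positive integers $b$, define
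$$
\begin{aligned}
\varepsilon(b)&:=\sup\{r>0:\ \mathcal C\text{ has an $r$-separated subset of size}>2^b\},\\
\rho(b)&:=\sup\{r>0:\ \mathcal C\text{ has an $r$-separated subset of size}>2^b\text{ and diameter}\le4r\},
\end{aligned}
$$
with $\sup\emptyset:=0$. Both functions are nonincreasing, and $\rho\le\varepsilon\le\sqrt2$. The first inverts the global metric entropy of $\mathcal C$. The second inverts a local entropy of the kind introduced by Le Cam (1973).

Adapting a term of Vovk (2009, Sect. 5), we call $\mathcal C$ *timid* if there is a constant $c$ such that $P\le cQ$ for all $P,Q\in\mathcal C$.

**Theorem 1.** *Let $\mathcal C$ be timid.*

1. *Deterministic Sceptics can force merging using $O(b_n)$ bits on average if and only if*
$$\sum_n\varepsilon(Cb_n)^2<\infty\quad\text{for some positive integer }C. \tag{2}$$
*The same criterion applies to $O(b_n)$ bits per step.*
2. *Sceptics with coins can force merging using $O(b_n)$ bits on average if and only if*
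$$\sum_n\rho(Cb_n)^2<\infty\quad\text{for some positive integer }C. \tag{3}$$

*The "if" statements hold without timidity.*

The class $\mathcal C$ is *doubling* if there is $K$ such that, for all $D>0$, each subset of diameter at most $D$ is a union of at most $K$ sets of diameter at most $D/2$. We will see after Lemma 1 that this is equivalent to $\rho(b)=0$ for some $b$. Taking $b_n=1$ gives the following.

**Corollary 1.** *For timid $\mathcal C$, Sceptics with coins can force merging using $O(1)$ bits on average if and only if $\mathcal C$ is doubling.*

For finite $\Omega$ no restriction on the forecasts is needed.

**Corollary 2.** *Let $\Omega$ have $d+1\ge2$ points and let $\mathcal C=\mathcal P(\Omega)$.*

1. *Deterministic Sceptics can force merging using $O(b_n)$ bits, per step or on average, if and only if $\log n=O(b_n)$.*
2. *With coins, $O(b_n)$ bits per step suffice if and only if $\log\log n=O(b_n)$.*
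3. *With coins, $O(1)$ bits on average suffice, but no fixed budget of $o(N)$ bits for the first $N$ steps does.*

**Proof.** The class is isometric to an orthant of the $d$-dimensional sphere. So it is doubling and $\varepsilon(b)\asymp2^{-b/d}$. The same is true of the timid subclass in which every point has probability at least $1/(2d+2)$. The series $\sum_n2^{-2Cb_n/d}$ converges for some $C$ exactly when $\log n=O(b_n)$, because summable nonincreasing terms are $o(1/n)$. Theorem 1 now gives Part 1 and the first half of Part 3. The rest follows from Theorem 3 in Sect. 5. ∎

For large classes coins may not help at all. Consider the densities on $[0,1]$ that lie between $1/2$ and $2$ and satisfy $|p(x)-p(y)|\le|x-y|^\gamma$, where $0<\gamma\le1$. The standard entropy estimates (Kolmogorov and Tikhomirov, 1959; Tsybakov, 2009, Sect. 2.6) give $\rho(b)\asymp\varepsilon(b)\asymp b^{-\gamma}$. Both (2) and (3) then become $\sum_nb_n^{-2\gamma}<\infty$.

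**Remark.** Timidity cannot simply be omitted from the "only if" statements. For the class of point masses on the integers, $\varepsilon=\rho=\sqrt2$. Yet merging is forced without communication if each Sceptic bets $1$ on the predicted point and $\infty$ elsewhere.

## 3 Non-asymptotic version

The following counterpart of (1) has constants that do not depend on $\mathcal C$. In its strategies, a Sceptic never uses the disclosure of the other side's past forecasts.

**Theorem 2.** *Let $\mathcal C$ be totally bounded.*

1. *The Sceptics have a deterministic strategy with $\ell_n\le2b_n$ that guarantees, for all $N$,*
$$\ln\mathcal K^{\rm I}_N+\ln\mathcal K^{\rm II}_N\ge10^{-4}\sum_{n\le N}\delta_n^2-\sum_{n\le N}\varepsilon(b_n)^2-1 .$$
2. *They have a strategy with coins that always satisfies $\sum_{n\le N}\ell_n\le60\sum_{n\le N}b_n$ and has the following property. For every $\eta\in(0,1)$ and every strategy for the opponents, with probability at least $1-\eta$ we have, for all $N$,*
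$$\ln\mathcal K^{\rm I}_N+\ln\mathcal K^{\rm II}_N\ge10^{-6}\sum_{n\le N}\delta_n^2-\sum_{n\le N}\rho(b_n)^2-1-\ln\frac1\eta .$$

We begin with a property of $\rho$.

**Lemma 1.** *Let $r>\rho(b)$. Every subset of $\mathcal C$ of diameter at most $4r$ is a union of at most $2^b$ sets of diameter at most $2r$. Every $r$-separated subset of diameter at most $128r$ has at most $2^{6b}$ elements.*

**Proof.** A maximal $r$-separated subset of the given set has at most $2^b$ elements, and the balls of radius $r$ around them cover the set. This proves the first claim. Applying it with $32r,16r,8r,4r,2r$ in place of $r$ splits a set of diameter at most $128r$ into at most $2^{5b}$ sets of diameter at most $4r$. An $r$-separated subset of any of these has at most $2^b$ elements. ∎

Consequently $\mathcal C$ is totally bounded if $\inf_b\rho(b)=0$, and doubling if $\rho(b)=0$ for some $b$. Conversely, if $\mathcal C$ is doubling with constant $K$, a set of diameter at most $4r$ splits into at most $K^3$ sets of diameter at most $r/2$. Then $\rho(b)=0$ whenever $2^b\ge K^3$.

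### 3.1 Betting on approximate forecasts

For $A,B\in\mathcal C$ with densities $p_A,p_B$ with respect to $A+B$, fix a version of
$$g_{AB}:=\frac{\sqrt{p_B}-\sqrt{p_A}}{\sqrt{p_B}+\sqrt{p_A}}\in[-1,1],\qquad 0/0:=0.$$
This is one of the robust test statistics of Baraud et al. (2017). For a function $u$ with $|u|\le1/4$, define the bet
$$F[P,u]:=\frac{e^{u+2u^2}}{Pe^{u+2u^2}}.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $e^{u+2u^2}\le1+u+5u^2$. Therefore, everywhere on $\Omega$,
$$-\ln F[P,u]\le Pu-u-2u^2+5Pu^2. \tag{4}$$

**Lemma 2.** *Let $g=g_{AB}$ and $H:=h(A,B)\le22r$. If $h(P,A)\le r$, then $Pg^2\le529r^2$. If $h(Q,B)\le r$, then $Qg^2\le529r^2$. If both hypotheses hold, $H\ge8r$, and $0<\lambda\le10^{-3}$, then everywhere on $\Omega$*
$$F[P,\lambda g]\,F[Q,-\lambda g]\ge e^{24\lambda r^2}.$$

**Proof.** Take densities and $L^2$ norms with respect to a common dominating measure, and let $p$ be the density of $P$. From $|g|\sqrt{p_A}\le|\sqrt{p_B}-\sqrt{p_A}|$ we get $\|g\sqrt{p_A}\|\le H$. Hence $\|g\sqrt p\|\le H+r\le23r$. By Cauchy–Schwarz,
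$$|Pg-Ag|\le\|\sqrt p-\sqrt{p_A}\|\,\|g(\sqrt p+\sqrt{p_A})\|\le r(2H+r).$$
The same bounds hold for $Q$ and $B$. As $Bg-Ag=H^2$, for $H\ge8r$ we obtain
$$Qg-Pg\ge H^2-4rH-2r^2\ge30r^2.$$
By (4), the logarithm of the product is at least $30\lambda r^2-5290\lambda^2r^2\ge24\lambda r^2$. ∎

### 3.2 Proof of Part 1 of Theorem 2

At step $n$ put $r:=\varepsilon(b_n)+2^{-n}$ and fix a maximal $r$-separated subset of $\mathcal C$. It has at most $2^{b_n}$ elements. Sceptic I names an element $A$ within $r$ of his forecast, and Sceptic II likewise names $B$.

If $H:=h(A,B)<8r$, both choose the bet $1$. Otherwise they use the bets of Lemma 2, with $\lambda=10^{-3}$ and with $H/8$ in place of $r$. The sum of the logarithmic capitals never decreases. When $\delta_n\ge10r$, we have $H\ge0.8\delta_n\ge8r$, and the sum grows by at least $10^{-4}\delta_n^2$. In all cases it grows by at least $10^{-4}(\delta_n^2-100r^2)$. Summing over $n$ gives the claim. ∎

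### 3.3 Betting at a guessed level

To get below the global entropy, the Sceptics will send only the colours of their approximations. This is the binning idea of Wyner and Ziv (1976), which Davies et al. (2020) combine with error detection for distributed mean estimation. Our difficulty is that an undetected error at scale $r$ can cost order $r$, while a correct bet earns only order $r^2$. A random sign will cancel the first-order cost.

Put $r_j:=2^{1-j}$ for $j=0,1,\dots$, and $r_\infty:=0$. Let $\mathcal N_j$ be a maximal $r_j$-separated subset of $\mathcal C$. Colour it with as few colours as possible so that distinct points within $44r_j$ of each other have different colours. Let $\kappa_j$ be the number of bits needed to name a colour. Greedy colouring and Lemma 1 show that
$$r_j>\rho(b)\ \Longrightarrow\ \kappa_j\le6b. \tag{5}$$

Consider one step, with forecasts $P$ and $Q$ at distance $\delta$. Let $A_j$ and $B_j$ be their nearest points in $\mathcal N_j$, with ties broken in a fixed order. The *level* of the pair is
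$$J:=\sup\{j:\ h(A_j,B_j)\le22r_j\}\in\{1,2,\dots,\infty\}.$$
If the defining inequality holds for $j+1$, then $\delta\le12r_j$, so it holds for $j$. Thus it holds exactly for $j\le J$. The triangle inequality at levels $J$ and $J+1$ gives
$$\delta\le24r_J;\qquad J<\infty\ \Longrightarrow\ \delta>10r_J\ \text{ and }\ h(A_J,B_J)>8r_J. \tag{6}$$

Suppose the Sceptics exchange the colours of $A_j$ and $B_j$. At most one point $B'\in\mathcal N_j$ within $22r_j$ of $A_j$ has the colour received by Sceptic I. His *view* $e^{\rm I}$ is the pair $(A_j,B')$, or a symbol $\bot^{\rm I}$ if there is no such point. Similarly, Sceptic II's view $e^{\rm II}$ is a pair $(A',B_j)$ or a different symbol $\bot^{\rm II}$. The views coincide if and only if $j\le J$, and then both equal $(A_j,B_j)$.

Put $g_e:=g_{AB}$ for views $e=(A,B)$ with $h(A,B)\ge8r_j$, and $g_e:=0$ for all other views. The *bet at level $j$ with stake $\lambda\le10^{-3}$* is made as follows. The Sceptics exchange colours and use fresh coins to draw a uniformly random function $s$ from views to $\{-1,1\}$. They exchange $s(e^{\rm I})$ and $s(e^{\rm II})$, put $\sigma:=s(e^{\rm I})s(e^{\rm II})$, and choose
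$$f^{\rm I}:=F[P,\sigma\lambda g_{e^{\rm I}}],\qquad f^{\rm II}:=F[Q,-\sigma\lambda g_{e^{\rm II}}].$$
This takes $2\kappa_j+2$ bits.

**Lemma 3.** *For all fixed $P,Q\in\mathcal C$ and $\omega\in\Omega$, the bet at level $j$ satisfies*
$$\mathbb E\frac1{f^{\rm I}(\omega)f^{\rm II}(\omega)}\le\begin{cases}1&\text{if }j<J,\\ 1-20\lambda r_j^2&\text{if }j=J,\\ 1+10^4\lambda^2r_j^2&\text{if }j>J.\end{cases}$$

**Proof.** If $j\le J$, the views coincide and $\sigma=1$. Either both bets are $1$ or the last claim of Lemma 2 applies. By (6), it applies when $j=J$. It remains to note that $e^{-24\lambda r_j^2}\le1-20\lambda r_j^2$, since $\lambda r_j^2\le0.004$.

If $j>J$, the views differ and $\sigma$ is a fair sign. Write $g:=g_{e^{\rm I}}$, $g':=g_{e^{\rm II}}$, and $D:=Pg-Qg'$. Lemma 2 gives $Pg^2,Qg'^2\le529r_j^2$, so $|D|\le46r_j$. By (4),
$$-\ln(f^{\rm I}f^{\rm II})\le\sigma\lambda(D-g+g')-2\lambda^2(g^2+g'^2)+5290\lambda^2r_j^2.$$
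Now use $\cosh x\le e^{x^2/2}$ and $\frac12(D-g+g')^2\le D^2+2g^2+2g'^2$. The expectation is at most $e^{7406\lambda^2r_j^2}\le1+10^4\lambda^2r_j^2$. ∎

Suppose the Sceptics first agree on a random level that equals $J$ with probability at least $\theta$, and then bet at that level with stake $\theta/1000$. Since $r_j^2\le r_J^2/4$ for $j>J$, Lemma 3 gives
$$\mathbb E\frac1{f^{\rm I}(\omega)f^{\rm II}(\omega)}\le1-\frac{\theta^2r_J^2}{50}+\frac{\theta^2r_J^2}{400}\le1-\frac{\theta^2r_J^2}{100}. \tag{7}$$
These estimates use the rule that Reality chooses $\omega_n$ before $R_n$ is drawn.

### 3.4 Proof of Part 2 of Theorem 2

Finding the level afresh at every step would be too expensive. Instead the Sceptics keep a current level, which they refine slowly and coarsen when they detect a large discrepancy. This resembles the zooming quantizers of control theory (Brockett and Liberzon, 2000).

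In a *test at level $j$* the Sceptics exchange colours and draw a fresh uniformly random function from views to $\{0,1\}^2$. Sceptic I sends its value at $e^{\rm I}$. Sceptic II replies whether this equals its value at $e^{\rm II}$, in which case the test *passes*. It passes surely if $j\le J$, and with probability $1/4$ if $j>J$.

Let $J_n$ be the level of the forecasts at step $n$. Put $L_n:=\sup\{j:r_j>\rho(b_n)\}$, so that $r_{L_n}\le2\rho(b_n)$. Start with $j_1:=0$. At step $n$ the Sceptics do the following.

1. Starting at level $j_n$, they perform tests, reducing the level by one after each failure. They stop as soon as passes outnumber failures. Let $\hat J_n$ be the final level.
2. They bet at level $\hat J_n$ with stake $1/1500$.
3. They set $j_{n+1}:=\min(\hat J_n+1,L_{n+1})$.

Failures are impossible at levels up to $J_n$. So the search ends, and $\min(j_n,J_n)\le\hat J_n\le j_n$.

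*The number of bits.* Put $\tau_j:=3+2\max_{i\le j}\kappa_i$ and $\Phi(j):=\tau_1+\dots+\tau_j$, with $\Phi(0):=0$. Charge $\tau_j$ for each test or bet at level $j$, which covers its cost. Since $j_n\le L_n$, (5) gives $\tau_{j_n}\le15b_n$.

The failed tests at step $n$ are charged $\Phi(j_n)-\Phi(\hat J_n)$ in total. Except for the last pass, the $k$th pass comes after the $k$th failure and is charged no more than that failure. Hence
$$\ell_n\le2\bigl(\Phi(j_n)-\Phi(\hat J_n)\bigr)+2\tau_{j_n}.$$
Also $\Phi(j_1)=0$, and $\Phi(j_n)-\Phi(\hat J_{n-1})\le\tau_{j_n}$ for $n\ge2$. Summing, we obtain
$$\sum_{n\le N}\ell_n\le4\sum_{n\le N}\tau_{j_n}\le60\sum_{n\le N}b_n .$$

*The capital.* Call step $n$ a *hit* if $J_n\le j_n$. At a hit, $\hat J_n\ne J_n$ only if a $\pm1$ random walk from $0$ with upward probability $1/4$ reaches $1$. This has probability at most $1/3$. At other steps $\hat J_n=j_n<J_n$.

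Let $x_n:=r_{J_n}^2$ at hits and $x_n:=0$ otherwise. This quantity is determined before $R_n$ is drawn. By Lemma 3 and (7) with $\theta=2/3$,
$$\frac{\exp\bigl(\sum_{n\le N}x_n/225\bigr)}{\mathcal K^{\rm I}_N\mathcal K^{\rm II}_N}$$
is a positive supermartingale starting from $1$. Ville's inequality shows that with probability at least $1-\eta$, for all $N$,
$$\ln\mathcal K^{\rm I}_N+\ln\mathcal K^{\rm II}_N\ge\frac1{225}\sum_{n\le N}x_n-\ln\frac1\eta. \tag{8}$$

It remains to show that the hits account for enough of the discrepancy. Put $u_n:=r_{j_n}^2$. Then $u_1=4$, and $r_{\hat J_n}^2\le u_n+x_n$ gives
$$u_{n+1}\le\tfrac14(u_n+x_n)+4\rho(b_{n+1})^2.$$
With all sums taken over $n\le N$, this yields
$$\sum u_n\le\tfrac13\sum x_n+\tfrac{16}3\Bigl(1+\sum\rho(b_n)^2\Bigr).$$
At every step $r_{J_n}^2\le x_n+u_n/4$. Hence, by (6),
$$\frac1{576}\sum\delta_n^2\le\frac{13}{12}\sum x_n+\frac43\Bigl(1+\sum\rho(b_n)^2\Bigr).$$
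Substituting into (8) completes the proof. ∎

## 4 Proof of Theorem 1

Either of (2) and (3) implies $\inf_b\rho(b)=0$, and hence total boundedness. The "if" statements follow by applying Theorem 2 to $(Cb_n)$ and letting $\eta\to0$. The rest of this section proves the "only if" statements. It suffices to consider budgets on average, since a budget per step is more restrictive.

Let $\mathcal F_n$ be generated by the first $n$ steps. We use two standard facts.

**(a)** Suppose a Sceptic's bets satisfy $\mathbb E(\sqrt{f_n(\omega_n)}\mid\mathcal F_{n-1})\le1+\gamma_n$, where the $\gamma_n\ge0$ are predictable and $\sum_n\mathbb E\gamma_n<\infty$. Then his capital is almost surely bounded, because $\sqrt{\mathcal K_N}/\prod_{n\le N}(1+\gamma_n)$ is a nonnegative supermartingale.

**(b)** If the $\xi_n\ge0$ are adapted and uniformly bounded, then $\sum_n\xi_n=\infty$ almost surely on the event $\sum_n\mathbb E(\xi_n\mid\mathcal F_{n-1})=\infty$. This is Lévy's extension of the Borel–Cantelli lemma.

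Fix $\mu\in\mathcal C$ and identify forecasts with their densities with respect to $\mu$, which lie between $1/c$ and $c$. Norms are now those of $L^2(\mu)$. For a finite nonempty $S\subseteq\mathcal C$, let $m_S$ be the average of its elements.

Given a finite nonempty $V\subseteq\mathcal C$, let $\Gamma_V$ be the distribution of $(P^{\rm I},P^{\rm II},\omega)$ defined by
$$\Gamma_V(p,q,d\omega):=\frac{p(\omega)q(\omega)}{|V|^2\,m_V(\omega)}\,\mu(d\omega),\qquad p,q\in V.$$
Under $\Gamma_V$ each forecast is uniform on $V$ and is the true conditional distribution of $\omega$ given that forecast alone. Since $p\ge m_V/c$,
$$\Gamma_V(P^{\rm I}=p,\ P^{\rm II}=q)\ge\frac1{c|V|^2}. \tag{9}$$
If $|V|\ge2$, the forecasts therefore differ with probability at least $1/(2c)$.

The next lemma finds, inside any large set of small diameter, a subset on which short conversations are nearly useless.

**Lemma 4.** *Let $U\subseteq\mathcal C$ have $2^a$ elements, $a\ge1$, and diameter at most $4r$. There is $V\subseteq U$ with $|V|\ge2$ such that, under $\Gamma_V$, every conversation (of length $\ell$) and all subsequent bets satisfy*
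$$\mathbb E\sqrt{f^i(\omega)}\le1+64c^5\,\frac{r^2}a\,\mathbb E\ell,\qquad i\in\{{\rm I},{\rm II}\}.$$

**Proof.** Put $\Delta^2:=64cr^2$. Since $(p-q)^2\le4c(\sqrt p-\sqrt q)^2$, all $L^2$ distances in $U$ are at most $\Delta$. Fix $z\in U$ and let $V$ maximize
$$\log|S|+\frac a{2\Delta^2}\|m_S-z\|^2$$
over nonempty $S\subseteq U$. Comparison with $S=U$ gives $\log|V|\ge a/2$, so $|V|\ge2$. Write $m:=m_V$. For nonempty $S\subseteq V$, maximality gives
$$\|m_S-z\|^2-\|m-z\|^2\le\frac{2\Delta^2}a\log\frac{|V|}{|S|}. \tag{10}$$

We may fix the coins and average over them at the end. The transcripts $t$ partition $V\times V$ into nonempty rectangles $S_t\times S'_t$. Put $\nu_t:=|S_t||S'_t|/|V|^2$. Then $\sum_t\nu_t=1$ and $\sum_t\nu_tm_{S_t}=m$. Consequently,
$$
\begin{aligned}
\sum_t\nu_t\|m_{S_t}-m\|^2&=\sum_t\nu_t\bigl(\|m_{S_t}-z\|^2-\|m-z\|^2\bigr)\\
&\le\frac{2\Delta^2}a\sum_t\nu_t\log\frac1{\nu_t}\le\frac{2\Delta^2}a\sum_t\nu_t|t|\le\frac{2c\Delta^2}a\,\mathbb E\ell .
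\end{aligned}\tag{11}
$$
The three inequalities use (10), the entropy bound for prefix-free codes, and (9), respectively.

Let $f_{Q,t}$ be Sceptic II's bet given forecast $Q$ and transcript $t$, and put $\psi_t:=m_{S_t}/m\ge1/c$. Then
$$\mathbb E\sqrt{f^{\rm II}(\omega)}=\sum_t\sum_{Q\in S'_t}\frac{|S_t|}{|V|^2}\,Q\bigl(\psi_t\sqrt{f_{Q,t}}\bigr).$$
By Cauchy–Schwarz and $Qf_{Q,t}=1$,
$$Q\bigl(\psi_t\sqrt{f_{Q,t}}\bigr)\le\sqrt{Q\psi_t^2}\le Q\psi_t+\frac{Q(\psi_t-1)^2}{2Q\psi_t}\le Q\psi_t+\frac{c^3}2\|m_{S_t}-m\|^2 .$$
The middle step uses $Q\psi_t^2\le(Q\psi_t)^2+Q(\psi_t-1)^2$. The last uses $q/m^2\le c^2$ for the density $q$ of $Q$.

The terms $Q\psi_t$ contribute the total mass of $\Gamma_V$, which is $1$. By (11), the remaining terms contribute at most $c^4\Delta^2\,\mathbb E\ell/a$. The argument for Sceptic I is symmetric. ∎

Now let $\varphi$ be $\varepsilon$ for Part 1 and $\rho$ for Part 2. Suppose that $\sum_n\varphi(Cb_n)^2=\infty$ for every $C$. By monotonicity, all terms of these series are positive. They are at most $2$, so the positive integers can be split into consecutive finite blocks $I_1,I_2,\dots$ with
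$$1\le\sum_{n\in I_k}\varphi(2^kb_n)^2\le3 .$$
For $n\in I_k$ put $a_n:=2^kb_n$ and $v_n:=\varphi(a_n)^2/a_n$. The sequence $v_n$ is nonincreasing, and $\sum_nv_nb_n\le3$.

Fix a strategy for the Sceptics with $\sum_{n\le N}\ell_n\le C_0\sum_{n\le N}b_n$. Using summation by parts for the second relation, we have on every play
$$\sum_n\varphi(a_n)^2=\infty,\qquad\sum_nv_n\ell_n\le3C_0. \tag{12}$$

### 4.1 Necessity in Part 1

At step $n$ take an $\varepsilon(a_n)/2$-separated set $U_n$ of $2^{a_n}+1$ forecasts. Call the step *expensive* if, given the past, some pair $(P,P)$ with $P\in U_n$ produces a transcript longer than $a_n$. In that case both Forecasters choose $P$, and Reality samples from $P$.

If the step is not expensive, the pairs $(P,P)$ produce at most $2^{a_n}$ transcripts, because the transcripts are prefix-free. So distinct pairs $(P,P)$ and $(P',P')$ produce the same one. By the rectangle property, so do $(P,P')$ and $(P',P)$. The opponents then sample from $\Gamma_{\{P,P'\}}$.

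In both cases the transcript is determined by the past. Hence both capitals are nonnegative martingales and are almost surely bounded.

At expensive steps $\varepsilon(a_n)^2\le v_n\ell_n$. By (12), the sum of $\varepsilon(a_n)^2$ over the other steps diverges. At those steps $\mathbb E(\delta_n^2\mid\mathcal F_{n-1})\ge\varepsilon(a_n)^2/(8c)$. By (b), merging fails almost surely. ∎

### 4.2 Necessity in Part 2

For each $n$ there are $r\in[\rho(a_n)/2,\rho(a_n)]$ and an $r$-separated set of $2^{a_n}$ forecasts with diameter at most $4r$. Let $V_n$ be its subset from Lemma 4. The opponents sample from $\Gamma_{V_n}$, independently at different steps.

Lemma 4 lets us take $\gamma_n:=64c^5v_n\,\mathbb E(\ell_n\mid\mathcal F_{n-1})$ in (a). By (12), both capitals are almost surely bounded. On the other hand, $\mathbb E(\delta_n^2\mid\mathcal F_{n-1})\ge\rho(a_n)^2/(8c)$. By (12) and (b), merging fails almost surely. ∎

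**Remark.** In Part 1 of Corollary 2, the critical number of bits per step is $(d/2+o(1))\log n$.

For the lower bound, suppose $\ell_n\le a_n:=\lceil\frac d2\log n\rceil+C$. The argument of Sect. 4.1, applied to the timid subclass, has no expensive steps, and $\sum_n\varepsilon(a_n)^2=\infty$. So merging is not forced.

For the upper bound, let Sceptic I name a point $A$ within $r:=n^{-1/2}/\log(n+1)$ of his forecast. If $h(A,P^{\rm II}_n)\le20r$, Sceptic II says so and both bet $1$. These steps have summable $\delta_n^2$. Otherwise Sceptic II sends the $j$ with $10r_j<h(A,P^{\rm II}_n)\le20r_j$, together with the colour of $B_j$. Then $r<r_j$ and $9r_j\le h(A,B_j)\le21r_j$. Sceptic I can thus identify $B_j$, and Lemma 2 gives a gain of order $\delta_n^2$. The cost is $\frac d2\log n+O(\log\log n)$ bits.

## 5 Limits on individual conversations

The strategy of Sect. 3.4 occasionally holds long conversations. Forbidding them has a price. In this section the Sceptics have coins.

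**Theorem 3.**

1. *For any $\mathcal C$, if (3) holds and $\log\log n=O(b_n)$, the Sceptics can force merging using $O(b_n)$ bits per step.*
2. *Let $\mathcal C$ be convex with more than one element. If the Sceptics can force merging using $O(b_n)$ bits per step, then $\log\log n=O(b_n)$.*
3. *Let $\mathcal C$ be as in Part 2 and let $\beta(N)=o(N)$. No strategy satisfying $\sum_{n\le N}\ell_n\le\beta(N)$ for all $N$ on all plays forces merging.*

For timid convex classes with more than one element, Theorems 1 and 3 show that the two conditions in Part 1 are together necessary and sufficient.

With conversations of bounded length a weaker law survives, and it can be described exactly.

**Theorem 4.** *Let $\mathcal C$ be convex and doubling, with more than one element. Let $w:[0,\infty)\to[0,1]$ be nondecreasing and positive on $(0,\infty)$. If $\int_0^1w(t)\,dt/t<\infty$, the Sceptics can force*
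$$\sum_n\delta_n^2\,w(\delta_n)<\infty \tag{13}$$
*by sending one bit each per step. If the integral diverges, they cannot force (13) with any bounded number of bits per step.*

For such a class, one bit in each direction forces $\sum_n\delta_n^2/\ln^\gamma(4/\delta_n)<\infty$ when $\gamma>1$. No bounded number of bits does so when $\gamma=1$.

### 5.1 Proof of the positive statements

For Part 1 of Theorem 3 we use the following result of Feige et al. (1994); see also Barak et al. (2013). Two parties who share coins and hold distinct strings in $\{0,1\}^L$ can agree on an index in $\{1,\dots,L\}$ that, with probability at least $2/3$, is the first position where the strings differ. The protocol uses $O(\log(L+1))$ bits in the worst case. On equal strings we allow any common output in $\{1,\dots,L\}$.

By (3), $\mathcal C$ is totally bounded. Define $L_n$ as in Sect. 3.4, with $Cb_n$ in place of $b_n$, and put $L:=\min(L_n,\lceil\log n\rceil)$. If $L=0$, both Sceptics bet $1$.

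Otherwise, embed the finite set $\mathcal N_L$ isometrically in a Euclidean space, which is possible because $h$ is an $L^2$ distance. The Sceptics draw a standard Gaussian vector $G$ and an independent $Y$ uniform on $[0,1]$. They apply the quoted protocol to the first $L$ binary digits of the fractional parts of $\langle G,A_L\rangle+Y$ and $\langle G,B_L\rangle+Y$. They then bet at the resulting level with stake $10^{-6}$. By (5) and $\log\log n=O(b_n)$, this takes $O(b_n)$ bits.

Suppose $J=J_n\le L$. By (6), $H:=h(A_L,B_L)\in[8r_J,26r_J]$. The distance between the two real numbers is $H$ times the absolute value of a standard normal variable. It lies in $[r_J/4,r_J/2]=[2^{-J-1},2^{-J}]$ when that absolute value falls in a certain subinterval of $[0,1/16]$ of length at least $1/104$. The density there exceeds $3/4$.

Given this, the interval between the two numbers contains an odd multiple of $2^{-J}$ with probability at least $1/4$. Their fractional parts then almost surely first differ at digit $J$. So the Sceptics guess $J$ with probability at least
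$$\frac34\cdot\frac1{104}\cdot\frac14\cdot\frac23>10^{-3}.$$

If $J_n>L$, the guess is below $J_n$, and the first case of Lemma 3 applies. By (7) and the supermartingale argument leading to (8), the sum of $\delta_n^2$ over the steps with $J_n\le L$ is almost surely finite whenever both capitals are bounded. At the other steps $\delta_n\le24r_{L+1}\le24\max(\rho(Cb_n),1/n)$, which is square summable. This proves Part 1 of Theorem 3.

For Theorem 4, convergence of the integral gives $W:=\sum_jw(24r_j)<\infty$. Let the coins choose level $j$ with probability $\theta_j:=w(24r_j)/W$, and let the Sceptics bet at that level with stake $10^{-3}$. The $\theta_j$ are nonincreasing and $\sum_{j>J}r_j^2=r_J^2/3$. For $J<\infty$, Lemma 3 and (6) therefore give
$$\mathbb E\frac1{f^{\rm I}(\omega)f^{\rm II}(\omega)}\le1-\frac{\theta_Jr_J^2}{100}\le1-\frac{\delta^2w(\delta)}{57600\,W}. \tag{14}$$
For $J=\infty$ we have $\delta=0$, and the expectation is at most $1$.

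Since $\mathcal C$ is doubling, (5) allows the conversation to be padded to a fixed length $\kappa$. We shorten it by the standard device of guessing the transcript. The coins propose a uniformly random string of length $\kappa$, and each Sceptic sends one bit saying whether his forecast is consistent with it. Both say yes exactly when it is the true transcript. This has probability $2^{-\kappa}$, whatever the forecasts and the other coins. In that case they bet as above, and otherwise both bet $1$.

The subtracted terms in (14) are thereby multiplied by $2^{-\kappa}$. The same supermartingale argument shows that (13) is forced. ∎

### 5.2 Proof of the negative statements

By convexity, $\mathcal C$ contains a segment $P_z$, $z\in[-1,1]$, with $dP_z/dP_0=1+zy$. Here $y$ is a function with $|y|\le1$, $P_0y=0$, and $P_0y^2>0$. As $(1+\sqrt{1+zy})^2\le6$, we have $h(P_z,P_0)\ge\alpha|z|$, where $\alpha:=(P_0y^2/6)^{1/2}$.

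The opponents draw independent symmetric variables $Z_n\in[-1,1]$. They set $P^{\rm I}_n:=P_{Z_n}$ and $P^{\rm II}_n:=P_0$, and sample $\omega_n$ from $P_{Z_n}$. Sceptic I's capital is a martingale.

Let $\bar Z_n$ be the conditional expectation of $Z_n$ given the past, $R_n$, and the transcript. Under this conditioning $\omega_n$ has distribution $P_{\bar Z_n}$. By Cauchy–Schwarz, the conditional expectation of $\sqrt{f^{\rm II}_n(\omega_n)}$ is at most $(1+\bar Z_n^2P_0y^2)^{1/2}\le1+\bar Z_n^2$. By (a), both capitals are almost surely bounded provided
$$\sum_n\mathbb E\bar Z_n^2<\infty. \tag{15}$$

**Lemma 5.** *Let $w$ be as in Theorem 4 and put $W_M:=\sum_{j=1}^Mw(\alpha2^{-j})$. Suppose a strategy has $\ell_n\le a_n$ on all plays, where $a_n$ is nondecreasing and $\liminf_M2^{a_{4^M}}/W_M=0$. Then it does not force (13).*

**Proof.** Choose an infinite set of $M$ on which $W_M\ge1$ and the ratios $2^{a_{4^M}}/W_M$ are summable. For each chosen $M$ put $\zeta:=4^{-M}/W_M$. In the block $4^{M-1}<n\le4^M$, let
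$$\mathbb P(|Z_n|=2^{-j})=4^{j-1}\zeta,\qquad j=1,\dots,M,$$
with the remaining mass at $0$. Outside these blocks put $Z_n:=0$.

In a block we have $\mathbb P(|Z_n|>x)\le\zeta/x^2$. Fix the past and $R_n$. If a transcript corresponds to an event $E$ of probability $\pi>0$, then
$$|\mathbb E(Z_n\mathbb I_E)|\le\int_0^\infty\min(\pi,\zeta/x^2)\,dx=2\sqrt{\pi\zeta}.$$
This transcript thus contributes at most $4\zeta$ to $\mathbb E\bar Z_n^2$. There are at most $2^{a_n}$ transcripts, so the block contributes at most $3\cdot2^{a_{4^M}}/W_M$ to the series in (15). Hence (15) holds.

However, $\mathbb E(\delta_n^2w(\delta_n))\ge\alpha^2\zeta W_M/4$ in the block, and these bounds add up to $3\alpha^2/16$ over each block. By (b), (13) fails almost surely. ∎

If the integral in Theorem 4 diverges, then $W_M\to\infty$. Lemma 5 with constant $a_n$ completes the proof of that theorem.

For Part 2 of Theorem 3, take $w:=1$ and $a_n:=Cb_n$, so that $W_M=M$. If $\log\log n\ne O(b_n)$, then $b_n=o(\log\log n)$ along a subsequence. Along it, $M:=\lfloor\frac12\log n\rfloor$ satisfies $2^{a_{4^M}}\le(\log n)^{o(1)}=o(M)$, and Lemma 5 applies.

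For Part 3, choose an infinite set of $M$ on which $\beta(4^M)/4^M$ is summable. In the corresponding blocks let $|Z_n|=1$ with probability $4^{-M}$, and let $Z_n=0$ in all other cases. Given the past and $R_n$, either the conversation is empty and $\bar Z_n=0$, or $\ell_n\ge1$ for all forecasts. Hence $\mathbb E\bar Z_n^2\le4^{-M}\mathbb E\ell_n$ in the block, and (15) holds. Each block contributes at least $3\alpha^2/4$ to $\sum_n\mathbb E\delta_n^2$, so by (b) merging fails almost surely. ∎
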